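# Linear realizations of HMM filtering from arbitrary priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) with linear dynamics and a softmax readout can sometimes reproduce the Bayesian filter of a hidden Markov model (HMM) exactly. Mah et al. showed that, when exactness is demanded from every positive prior, the transition matrix must be a permutation or have rank one. They left smaller sets of priors open. We give the classification for every set of priors, including a single one. For an HMM with $n$ states, exactness is equivalent to the absence of transient states together with explicit identities on words of length at most $n$. Whenever some linear RNN is exact, so is a permutation feeding a shift register, of width at most $(n-1)^2$. We also classify the HMMs that can be filtered by selective RNNs, whose recurrent matrix depends on the input. Finally, for primitive transitions, we show that an HMM outside the exact class has a positive error floor for linear RNNs, independent of width.

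## 1 Introduction

The forward filter of an HMM alternates between propagating a belief and conditioning it on an observation. In log-coordinates, conditioning is additive but propagation is not. Mah, Pughe-Sanford, Harvey and Williams [1] asked when a linear RNN with a softmax readout can nevertheless follow the filter. Their main theorem says that this is possible over the whole open simplex exactly when the transition matrix is a permutation or a dense rank-one matrix.

Their proof differentiates with respect to the prior, so it needs an open set of priors. A network trained on one data source sees only one prior and the countably many beliefs reachable from it. Further exact solutions exist in that setting. Section 4.2 of [1] exhibits one and leaves their enumeration open.

We solve this problem and extend the answer in two directions. First, we characterize exact filtering over an arbitrary set of priors, both under the definition of [1] and when the network may choose its initial state (Theorem 1). Second, we characterize exact filtering by selective RNNs (Theorem 2). Third, we complement the upper bound on approximation error in [1] with a lower bound that holds at every width (Theorem 3). It also covers next-token prediction and deep stacks with polynomial activations.

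In place of derivatives, we use periodic inputs. Along such an input, both the unnormalized belief and the network's logits satisfy linear recurrences. Since one is the exponential of the other up to normalization, all decaying modes must vanish after finitely many steps.

## 2 Prior Work

**Linear recurrences as filters.** Rao [2] built linear networks that approximate log-beliefs. Zhao et al. [3] construct exact linear logit filters for deterministic transitions and accurate decoders for nearly deterministic ones. The closest result to ours is the classification over all priors in [1]. Wen et al. [4] show that a large mismatch between update maps can coexist with a vanishing KL error, so lower bounds on the error need a separate argument. Input-dependent recurrences [5] are related to low logit rank in [6]. They can carry unnormalized beliefs exactly if the readout simply divides by the total mass [7]. Our results concern the softmax readout.

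**Finite memory and rigidity.** A stationary hidden Markov process has finite Markov order exactly when long products in its minimal representation have rank at most one [8]. Béal et al. [9] use exterior squares to bound that order by $\binom n2$, and we use the same device. The new step here is to show that an exact network forces finite memory in the first place. Bell and Smertnig [10] prove a related arithmetic rigidity theorem for weighted automata, which we do not need. Our other tools are classical: derivations applied to exponentials, as in Ax [11]; factorization of exponential polynomials, going back to Ritt [12]; a counting argument in the style of Nisan and Szegedy [13]; and Tzeng's equivalence test [14].

## 3 Forward Filters, Linear RNNs, and Phases

Let the HMM have $n$ states and an alphabet $\Sigma$ of $m\ge2$ symbols, with column-stochastic transition matrix $T$ and emission matrix $E$. Write $e_y\in\mathbb R^n$ for row $y$ of $E$. For a word $w=y_1\cdots y_t$ and a prior $p$, set

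$$B_y=\operatorname{diag}(e_y)T,\qquad B_w=B_{y_t}\cdots B_{y_1},\qquad \lambda(p,w)=\log(B_wp). \tag{1}$$

The belief after $w$ is $p_t=\operatorname{softmax}\lambda(p,w)$. Logarithms, exponentials and the product $\odot$ act entrywise. We write $x\simeq x'$ for equality in $\mathbb R^n/\mathbf 1$, that is, up to a multiple of the all-ones vector.

**Assumption 1.** $\mathcal P$ is a nonempty set of strictly positive priors, $T$ has no zero row, and $E>0$.

This excludes no exact solution. A softmax is strictly positive, so exactness at times $0$ and $1$ forces these positivity conditions once unused symbols are deleted. We call the vectors $B_wp$ with $p\in\mathcal P$ *reachable*.

A linear RNN is

$$h_t=Fh_{t-1}+Gu_{y_t},\qquad \hat p_t=\operatorname{softmax}(Mh_t+b), \tag{2}$$

where $u_y$ is the one-hot encoding of $y$. Its *width* is the dimension of $h_t$. A *selective* RNN has a matrix $F_{y_t}$ in place of $F$. An initial state is *exact for $p$* if $\hat p_t=p_t$ for every $t\ge0$ and every input, when the filter starts at $p$.

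**Definition 1.** Over $\mathcal P$, the HMM is

- *softmax-integrable* if, for some linear RNN, each $p\in\mathcal P$ is the readout of a state, and every such state is exact for $p$;
- *realizable* if some linear RNN has at least one exact initial state for each $p\in\mathcal P$;
- *selectively realizable* if some selective RNN has at least one exact initial state for each $p\in\mathcal P$.

The first notion is that of [1]. Each notion implies the next.

Suppose $T$ has no transient states. Split each communicating class into its cyclic classes, and call the resulting $r$ sets *phases*. The chain moves from phase $C$ to phase $\sigma(C)$, for a permutation $\sigma$. Let $\mathcal C\subseteq\mathbb R^n$ be the space of vectors that are constant on each phase. Let $\Pi:\mathcal C\to\mathcal C$ move the value on $C$ to $\sigma(C)$. Then

$$B_y(\exp(c)\odot x)=\exp(\Pi c)\odot B_yx\qquad(c\in\mathcal C). \tag{3}$$

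Fix a reference symbol $a$. Let $L\ge0$ be the least integer with $\operatorname{rank}B_a^{L+1}=\operatorname{rank}B_a^L$. Every power of $B_a$ has $r$ nonzero blocks in disjoint rows and columns, so $L\le n-r$.

## 4 Softmax-integrable HMMs over arbitrary priors

Fix $p_*\in\mathcal P$, and define the response to the symbol $y$ at lag $j$ by

$$g_j(y)=\lambda(p_*,ya^j)-\lambda(p_*,a^{j+1}).$$

Consider four conditions, all involving words of length at most $n$.

**(C1)** $T$ has no transient states.

**(C2)** $g_L(y)\in\mathcal C$ for every $y$, and $\lambda(p,a^{L+1})-\lambda(p,a^L)\in\mathcal C$ for every $p\in\mathcal P$.

**(C3)** For every $p\in\mathcal P$ and every word of length $t\le L+1$,

$$\lambda(p,y_1\cdots y_t)\simeq\lambda(p,a^t)+\sum_{j=0}^{t-1}g_j(y_{t-j}). \tag{4}$$

**(C4)** A single affine map $\mathcal A$ of $\mathbb R^n/\mathbf 1$ satisfies $\log(TB_wp)\simeq\mathcal A(\lambda(p,w))$ for all $p\in\mathcal P$ and $|w|\le n-1$.

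**Theorem 1.** *The HMM is realizable over $\mathcal P$ if and only if (C1)–(C3) hold. In that case width $L(n-1)+r-1\le(n-1)^2$ suffices. It is softmax-integrable over $\mathcal P$ if and only if (C1)–(C4) hold, and then width $n-1$ suffices.*

The realizing network is explicit. Under (C1), there are a positive vector $\omega$ and a vector $\kappa\in\mathcal C$ with $B_a\omega=\exp(\kappa)\odot\omega$ (Appendix B). The state consists of $z^0,\dots,z^{L-1}\in\mathbb R^n/\mathbf 1$ and $z^L\in\mathcal C/\mathbf 1$, with

$$
\begin{aligned}
z^L_t&=\Pi z^L_{t-1}+\kappa+g_L(y_t),& z^j_t&=z^{j+1}_{t-1}+g_j(y_t)\quad(j<L),\\
z_0^j&=\lambda(p,a^j)-\log\omega\quad(j\le L),& \hat p_t&=\operatorname{softmax}(\log\omega+z^0_t).
\end{aligned} \tag{5}
$$

A permutation stores the odds between phases, and a shift register stores the belief within each phase. The two families of [1] are extreme cases: permutations have $r=n$ and $L=0$, while rank-one matrices have $r=1$ and $L\le1$. When $\mathcal P$ is the open simplex, (C4) is the functional equation solved in Lemma 2 of [1].

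### 4.1 Invertible transitions and generic emissions

In two broad regimes the conditions can be solved in closed form (Appendix D).

**Corollary 1.** *If $T$ is invertible, the three notions of Definition 1 coincide. They hold exactly when $T$ has no transient states, the columns of $E$ agree within each phase, and every $p\in\mathcal P$ is proportional on each phase to a positive stationary vector of $T$.*

In particular, if $T$ is invertible and $E$ has distinct columns, exactness from one prior already forces $T$ to be a permutation.

Call $T$ a *block permutation* if it has no transient states and its columns agree within each phase. Such a chain permutes the phases and redraws the state inside the new phase.

**Corollary 2.** *If $T$ is a block permutation, the HMM is realizable over the open simplex for every $E>0$. For any other $T$, and Lebesgue-almost every $E$, it is not realizable from any prior.*

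### 4.2 Selective recurrences

Input dependence removes the additivity requirement (C3). It does not remove the need for finite memory. Let $K=\sum_C\binom{|C|}2$, summed over the phases.

**Theorem 2.** *The HMM is selectively realizable over $\mathcal P$ if and only if (C1) holds and*

$$\log(B_vx)-\log(B_vx')\in\mathcal C\quad\text{for all reachable }x,x'\text{ and all }v\in\Sigma^K. \tag{6}$$

Condition (6) says that the belief, conditioned on the phase, is determined by the last $K$ symbols.

**Proposition 1.** *For rational $T$ and $E$ and a finite set of rational priors, realizability and selective realizability are decidable in polynomial time.*

### 4.3 Error floors and next-token prediction

Let $H$ be column stochastic with no zero row, and consider the target $q_t=Hp_t$. The choice $H=I$ gives filtering, and $H=ET$ gives next-token prediction.

A predictor has *degree $D$* if, at each time $t$, it outputs the softmax of a polynomial of degree at most $D$ in $u_{y_1},\dots,u_{y_t}$. Linear RNNs have degree one at every width, even with time-varying weights. A stack of linear recurrences interleaved with polynomial maps has degree at most the product of the degrees of those maps.

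**Theorem 3.** *Let $T$ be primitive, let $\omega$ be the Perron vector of $B_a$ normalized to sum to one, and fix $H$ and $D\ge1$. Exactly one of the following holds.*

*(A) A shift register holding the last $\binom n2$ symbols, followed by a polynomial of degree at most $D$ and a softmax, computes $q_t$ exactly from the prior $\omega$. From any positive prior its KL error decays exponentially.*

*(B) There are $\delta>0$ and $t_0$ such that, for every positive prior and every predictor of degree $D$,*

$$\mathbb E\,D_{\rm KL}(q_t\,\|\,\hat q_t)\ge\delta\qquad\text{for all }t\ge t_0 .$$

*If $T$ is also invertible, (A) forces $q_t$ to be constant from the prior $\omega$.*

For $H=I$ and $D=1$, alternative (A) holds exactly when the HMM is realizable from some prior. Theorem 1 therefore also identifies the primitive HMMs that linear RNNs can filter to arbitrary accuracy.

## 5 Examples

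**A filter with two steps of memory.** The network in the example of [1, Section 4.2] has $F=0$. Exact filters with nontrivial memory also exist. Take

$$T=\frac1{45}\begin{pmatrix}25&5&20\\19&11&17\\1&29&8\end{pmatrix},\qquad E=\frac16\begin{pmatrix}3&2&4\\3&4&2\end{pmatrix}.$$

Here $T$ has rank two, while $TB_1$ and $TB_2$ have rank one. Their ranges are spanned by $\tau_1=(55,49,31)^\top$ and $\tau_2=(1,1,1)^\top$. Hence $p_t\propto e_{y_t}\odot\tau_{y_{t-1}}$ for $t\ge2$. A network storing $\log p_t$ and $\log Tp_t$ realizes this filter over the open simplex.

The four vectors $\log e_y+\log\tau_{y'}$ form a nondegenerate parallelogram in $\mathbb R^3/\mathbf 1$. Propagation sends them to $\log\tau_y$, and this assignment extends to an affine map. The HMM is thus softmax-integrable over these four beliefs.

**A filter that needs selectivity.** Add a fourth state, disconnected from the others, that emits fair bits. Condition (6) holds, so the HMM is selectively realizable. Put $Q(y'\mid y)=e_{y'}^\top\tau_y/\mathbf 1^\top\tau_y$. At time three, the log-odds of states $1$ and $4$ equal $\log Q(y_2\mid y_1)$ plus terms involving one symbol each. Since $Q(1\mid1)=43/90$ and $Q(1\mid2)=1/2$, this is not additive in the symbols. No linear RNN is exact from any prior.

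**Mess3.** At the parameters used in [1], $T$ is positive and both $T$ and $E$ are invertible. The stationary law of two consecutive symbols is the invertible matrix $ETE^\top/3$, so the output is not i.i.d. A constant next-token law from the prior $\omega$ would make it so. By Theorem 3, the next-token error has a positive floor at every degree, regardless of width.

## 6 Discussion

Exact filtering through a softmax admits only two kinds of memory. Evidence about the phase is kept forever, and evidence about the state within a phase is erased after a bounded number of steps. Gradual forgetting, the typical behavior of a mixing HMM, is never represented exactly, even by a selective recurrence.

**Limitations.** We do not claim that the width bound $(n-1)^2$ is sharp. Condition (C4) involves real linear relations among logarithms, and Proposition 1 does not cover it. Theorem 3 assumes primitive transitions, does not apply to selective RNNs, and gives a constant that may be very small.

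## A Exponential polynomials

An *exponential polynomial* is a finite sum $\alpha(l)=\sum_zQ_z(l)z^l$ with $z\in\mathbb C^\times$ and $Q_z\in\mathbb C[l]$. The $z$ with $Q_z\ne0$ are its *bases*. We identify sequences that agree for all large $l$. By the Jordan form, every coordinate of an orbit of an affine map is an exponential polynomial.

If $z$ is a base of $\alpha$, some polynomial in the shift $l\mapsto l+1$ sends $\alpha$ to a nonzero multiple of $z^l$. It follows that the expansion is unique, that $\alpha=O(\theta^l)$ forces $|z|\le\theta$, and that $\alpha\to0$ forces $|z|<1$.

Finitely many bases generate a group with a finite torsion subgroup, of order $P$ say. Their $P$-th powers lie in a torsion-free group $\Gamma\cong\mathbb Z^s$. The exponential polynomials with bases in $\Gamma$ form a ring

$$\mathcal R_\Gamma\cong\mathbb C[l,z_1^{\pm1},\dots,z_s^{\pm1}].$$

This is a unique factorization domain whose units are the terms $cz^l$ with $c\ne0$.

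**Lemma 1.** *Let $\alpha,\beta,f$ be exponential polynomials with $\beta\ne0$, $\alpha=\beta\exp(f)$ and $f(l)\to0$. Then $f(l)=0$ for all large $l$, provided $\beta(l)\neq0$ for all large $l$.*

*Proof.* Treating each residue class modulo $P$ separately, we may assume $\alpha,\beta,f\in\mathcal R_\Gamma$. Suppose $f\ne0$. Its bases have modulus less than some $\theta<1$, so none equals $1$. Choose an injective homomorphism $\chi:\Gamma\to(\mathbb R,+)$ that is positive on some base of $f$. The rule $\partial(Qz^l)=\chi(z)Qz^l$ defines a derivation of $\mathcal R_\Gamma$ that creates no new bases.

We claim that

$$\Omega:=\beta\,\partial\alpha-\alpha\,\partial\beta-\alpha\beta\,\partial f=0. \tag{7}$$

Let $A$ exceed the moduli of the bases of $\beta$, and put $\varepsilon_k=\alpha-\beta\sum_{j=0}^kf^j/j!\in\mathcal R_\Gamma$. By Taylor's theorem, $\varepsilon_k=O((A\theta^{k+1})^l)$, so its bases have modulus at most $A\theta^{k+1}$. Substituting for $\alpha$ gives

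$$\Omega=-\beta^2f^k\,\partial f/k!+\beta\,\partial\varepsilon_k-\varepsilon_k\,\partial\beta-\beta\varepsilon_k\,\partial f.$$

Every base of $\Omega$ therefore has modulus at most $A^2\theta^{k+1}$. Since $k$ is arbitrary, (7) follows.

For nonzero $\xi\in\mathcal R_\Gamma$, let $\deg\xi$ be the largest value of $\chi$ on its bases. This is additive on products because $\chi$ is injective. We have $\deg\partial f=\deg f>0$, so $\deg(\alpha\beta\,\partial f)>\deg\alpha+\deg\beta$. But $\beta\,\partial\alpha-\alpha\,\partial\beta$ is zero or has degree at most $\deg\alpha+\deg\beta$. This contradicts (7). □

## B Periodic inputs

We use Perron's theorem [15]. A primitive matrix has a simple, strictly dominant positive eigenvalue with positive left and right eigenvectors, and every positive eigenvector belongs to that eigenvalue.

Choose $d\ge1$ such that $T^d$ and $T^{2d}$ have the same zero pattern. Call a word *full* if its length is a positive multiple of $d$. For a full word $v$, the matrix $N=B_v$ has this pattern, which is transitive: $N_{ij}N_{jk}>0$ implies $N_{ik}>0$. The diagonal block of $N$ on each communicating class is therefore strictly positive or a $1\times1$ zero. A *source* is a class that is entered from no other class. Its block is positive, since $N$ has no zero row.

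**Lemma 2.** *Suppose the HMM is selectively realizable. Let $x$ be reachable, let $v$ be full, and put $N=B_v$. There is a positive vector $\mu$ such that $N^{l+1}x=\mu\odot N^lx$ for all large $l$. Moreover, $\mu_i=\mu_j$ whenever $N_{ij}>0$.*

*Proof.* Put $\alpha_i(l)=(N^lx)_i>0$ and $J=\{i\}\cup\{j:N_{ij}>0\}$. By transitivity, $\alpha_i(l)=(N_{JJ}^lx_J)_i$. Let $\mu_i>0$ be the spectral radius of $N_{JJ}$. By Perron's theorem on the diagonal blocks, it is the only eigenvalue of $N_{JJ}$ with that modulus. Hence

$$\alpha_i(l)=Q_i(l)\mu_i^l+O(\theta^l)$$

for a polynomial $Q_i$ and some $\theta<\mu_i$. Some class $J'\subseteq J$ has a positive block of spectral radius $\mu_i$. For $k\in J'$ we have $N_{ik}>0$, and

$$\alpha_i(l)\ge N_{ik}\,(N_{J'J'}^{\,l-1}x_{J'})_k\ge c\mu_i^l$$

for some $c>0$. Thus $Q_i\ne0$, and $\alpha_i(l+1)/\alpha_i(l)\to\mu_i$.

Reading $v$ applies a fixed affine map to the network's state. So $\log(\alpha_i/\alpha_j)$ is an exponential polynomial, and hence so is

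$$f(l)=\log\frac{\mu_j\,\alpha_i(l+1)\,\alpha_j(l)}{\mu_i\,\alpha_i(l)\,\alpha_j(l+1)}.$$

This tends to zero, so it vanishes for large $l$ by Lemma 1. For such $l$, the number $c(l)=\alpha_i(l+1)/(\mu_i\alpha_i(l))$ does not depend on $i$.

Take $i$ in a source $S$. Then $(N^lx)_S$ is a positive eigenvector of $N_{SS}$ with eigenvalue $c(l)\mu_i$, while $\mu_i$ is the spectral radius of $N_{SS}$. Hence $c(l)=1$.

It follows that $\alpha_i(l)=A_i\mu_i^l$ for large $l$, with $A_i>0$. In the identity $A_i\mu_i^{l+1}=\sum_jN_{ij}A_j\mu_j^l$, no terms on the right can cancel. Thus $\mu_j=\mu_i$ whenever $N_{ij}>0$. □

Under (C1), the matrix of a full word is block diagonal, with one positive block for each phase. Let $\omega$ restrict on each phase to a Perron vector of the corresponding block of $B_a^d$, and put $Y=\omega\odot\mathcal C$. Since $B_a$ commutes with $B_a^d$, it maps the Perron vector on $C$ to a multiple of the one on $\sigma(C)$. Hence $B_a\omega=\exp(\kappa)\odot\omega$ for some $\kappa\in\mathcal C$, and $B_aY=Y$.

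**Lemma 3.** *Suppose the HMM is selectively realizable, and let $x$ be reachable. Then:*

1. *(C1) holds.*
2. *For full $v$ and all large $l$, the restriction of $B_v^lx$ to each phase is a Perron vector of that block of $B_v$.*
3. *$B_a^Lx\in Y$.*

*Proof.* **Item 1.** Suppose $T$ has a transient state. It is also transient for $T^d$, and so is a source $S$ that leads to it. Let $i$ be a recurrent state of $T^d$ that is accessible from $S$.

Apply Lemma 2 to a full word $v$. By transitivity, $N_{is}>0$ for every $s\in S$, so $\mu$ equals $\mu_i$ on $S$. Hence $\mu_i$ is the spectral radius of $N_{SS}$. The relation $N^{l+1}x=\mu\odot N^lx$ also gives $N_{ii}\le\mu_i$. Therefore

$$(B_v)_{ii}\le\mathbf 1^\top(B_v)_{SS}\mathbf 1.$$

Summing over all words of length $kd$ yields $(T^{kd})_{ii}\le\mathbf 1^\top(T^{kd})_{SS}\mathbf 1$. The right side tends to zero as $k\to\infty$. The left side does not, because the class of $i$ is closed and has a positive block. This is a contradiction.

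**Item 2.** By Item 1 and Lemma 2, $\mu$ is constant on each phase. Each restriction is thus a positive eigenvector of a positive block.

**Item 3.** Item 2 with $v=a^d$ gives $B_a^lx\in Y$ for some $l\ge L$. The matrix $B_a$ is bijective on the range of $B_a^L$, and this range contains $Y=B_aY$. Hence $B_a^Lx\in Y$. □

## C Exact filters

### C.1 Proof of Theorem 1: realizability

**Necessity.** Lemma 3 gives (C1). It also shows that $B_a^Lp$, $B_a^{L+1}p$ and $B_a^LB_yp$ are positive vectors in $Y$, which gives (C2). Unrolling (2), for every word,

$$\lambda(p,y_1\cdots y_t)-\lambda(p,a^t)\simeq\sum_{j=0}^{t-1}MF^jG(u_{y_{t-j}}-u_a).$$

The choice $p=p_*$ with the word $ya^j$ gives $g_j(y)\simeq MF^jG(u_y-u_a)$. So (4) holds at every length, and (C3) follows.

**Sufficiency.** Put $x=B_a^Lp$. By (C2), $B_ax=\exp(c)\odot x$ with $c\in\mathcal C$. Iterating with (3) shows that $x$ restricts on each phase to a positive eigenvector of $B_a^d$. So $x\in Y$. Together with $g_L(y)\in\mathcal C$, this shows that the network (5) is well defined. It has the form (2), because $\kappa$ can be absorbed into $G$.

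Write $\hat\lambda_t=\log\omega+z_t^0$. For $t\le L$, unrolling (5) gives the right side of (4). The same holds for $t=L+1$, since (3) gives $\log\omega+\Pi z_0^L+\kappa\simeq\lambda(p,a^{L+1})$. By (C3), the network is exact up to time $L+1$.

For $t\ge L$ we have $\hat\lambda_t=\log\omega+z^L_{t-L}+\sum_{j<L}g_j(y_{t-j})$. By (3), the one-step defect $\log(B_{y_{t+1}}\exp\hat\lambda_t)-\hat\lambda_{t+1}$ equals

$$\log\Big(B_{y_{t+1}}\Big[\omega\odot\exp\sum_{j<L}g_j(y_{t-j})\Big]\Big)-\log\omega-\kappa-\sum_{j\le L}g_j(y_{t+1-j})$$

in $\mathbb R^n/\mathbf 1$, because the two occurrences of $\Pi z^L_{t-L}$ cancel. This is a fixed function of the last $L+1$ symbols. It vanishes at $t=L$ for every choice of those symbols, so it vanishes for all $t\ge L$. Exactness follows by induction. The width is $L(n-1)+r-1$, which is at most $(n-1)^2$ because $L\le n-r$. □

### C.2 Proof of Theorem 1: softmax-integrability

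**Necessity.** Conditions (C1)–(C3) follow from Section C.1. If $Mh\simeq0$, adding $h$ to an exact initial state preserves its readout, so it gives another exact initial state. Comparing the outputs at time one gives $MFh\simeq0$. Hence there is a linear map $A$ of $\mathbb R^n/\mathbf 1$ with $MFh\simeq AMh$ for all $h$. For every $p\in\mathcal P$ and every word $w$,

$$\log e_a+\log(TB_wp)=\lambda(p,wa)\simeq A(\lambda(p,w)-b)+MGu_a+b.$$

This gives (C4).

**Sufficiency.** Write the network (5) in the form (2), and let $h(p,w)$ be its state after $w$. Its matrix $F$ is block triangular. One diagonal block is a shift whose $L$-th power is zero, and the other is $\Pi$ on a space of dimension $r-1$. So $F$ is annihilated by a monic polynomial of degree $L+r-1\le n-1$.

Every $h(p,w)$ is $h(p,\varnothing)$ plus a sum of vectors of the forms

$$
\begin{aligned}
F^j\big(h(p,a)-h(p,\varnothing)\big)&=h(p,a^{j+1})-h(p,a^j),\\
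F^jG(u_y-u_a)&=h(p,ya^j)-h(p,a^{j+1}).
\end{aligned}
$$

These are linear combinations of the instances with $j\le n-2$. Thus $h(p,w)$ is an affine combination of states $h(p,w')$ with $|w'|\le n-1$.

Both $\lambda(p,w)$ and $\log(TB_wp)=\lambda(p,wa)-\log e_a$ are affine functions of $h(p,w)$, modulo $\mathbf 1$. So the identity in (C4) extends to all words. The recursion $\lambda_t=\mathcal A(\lambda_{t-1})+\log e_{y_t}$ on $\mathbb R^n/\mathbf 1$ is then an exact linear RNN of width $n-1$. Its readout is injective, so the HMM is softmax-integrable. □

### C.3 Proof of Theorem 2

We use Levitzki's theorem [16]: a semigroup of nilpotent operators on a space of dimension $k$ is simultaneously strictly triangularizable. In particular, every product of $k$ of its elements is zero.

**Necessity.** Lemma 3 gives (C1). Let $V_C$ be the span of the restrictions of reachable vectors to the phase $C$. Then $B_yV_C\subseteq V_{\sigma(C)}$, so each $B_y$ induces an operator on $W=\bigoplus_C\Lambda^2V_C$. This space has dimension at most $K$.

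Let $v$ be nonempty, so that $v^d$ is full. For reachable $x,x'$ and large $l$, Lemma 3 gives $B_v^{dl}x_C\wedge B_v^{dl}x'_C=0$. Finitely many vectors $x_C\wedge x'_C$ span $W$, so $B_v$ is nilpotent on $W$. By Levitzki's theorem, every word of length $K$ annihilates $W$. This is (6).

**Sufficiency.** Take as the state after $w$ the table $(\lambda(p,wv))_{|v|\le K}$, and read out the entry of the empty word. After a symbol $y$, the new entry at $v$ must be $\lambda(p,wyv)$. If $|v|<K$, this is an entry of the old table.

If $|v|=K$, write $yv=v'y'$ with $|v'|=K$, and put $\xi=\lambda(p_*,v')$. By (6), $\lambda(p,wv')-\xi\in\mathcal C$. Hence (3) gives

$$\lambda(p,wyv)=\log(B_{y'}\exp\xi)+\Pi\big(\lambda(p,wv')-\xi\big).$$

Extend $\Pi$ linearly to $\mathbb R^n$. For each $y$, the update of the table is then an affine map that does not depend on $p$ or $w$. □

### C.4 Proof of Proposition 1

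The phases, the integer $L$, and conditions (C1) and (C2) can be computed or checked directly. Put $\gamma_j(y)=\exp g_j(y)$, a rational vector. Equation (4) says that

$$f_i(w)=\frac{(B_wp)_i}{(B_a^tp)_i\prod_{j<t}\gamma_j(y_{t-j})_i}$$

does not depend on $i$. For fixed $p,t,i,i'$, the difference $f_i-f_{i'}$ has the form $\eta A_t(y_t)\cdots A_1(y_1)\xi$. Here $A_s(y)$ is block diagonal, with blocks $B_y/\gamma_{t-s}(y)_i$ and $B_y/\gamma_{t-s}(y)_{i'}$. As in [14], compute for $s=1,\dots,t$ a basis of the span of the vectors $A_s(y_s)\cdots A_1(y_1)\xi$, using the previous basis. Then test whether $\eta$ annihilates the last basis.

For (6), compute the spaces $V_C$ by closing the restricted priors under the matrices $B_y$. Starting from $W$, replace the current space by the sum of its images under all symbols, $K$ times. Condition (6) holds exactly when the result is zero.

In both tests, basis vectors can be chosen among products of polynomially many rational matrices of polynomial size, applied to the initial vectors. Their bit sizes are therefore polynomial. □

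## D Explicit classes

Under (C1), fix a positive stationary vector $\pi$ of $T$.

**Proof of Corollary 1.** Suppose the HMM is selectively realizable. Since $L=0$, Lemma 3 gives (C1) and places every reachable vector in $Y$. Comparing $B_yp$ with $B_ap$ shows that $e_y/e_a\in\mathcal C$. Summing over $y$ gives $1/e_a\in\mathcal C$, and hence $e_y\in\mathcal C$ for all $y$. The blocks of $B_a^d$ are then multiples of those of $T^d$. So $Y=\pi\odot\mathcal C$, and this space contains $\mathcal P$.

Conversely, under the stated conditions each reachable vector is $\exp(c)\odot\pi$ with $c\in\mathcal C$. The filter acts by $c\mapsto\Pi c+\log e_y$. This is a linear RNN on $\mathcal C/\mathbf 1$ with an injective readout, so the HMM is softmax-integrable. □

**Proof of Corollary 2. Sufficiency.** For a block permutation, $Tx\in\pi\odot\mathcal C$ for every $x$. Let $\rho_t=B_{y_1\cdots y_t}p$, and write $T\rho_t=\exp(c_t)\odot\pi$ with $c_t\in\mathcal C$. Then

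$$\log\rho_{t+1}=c_t+\log(e_{y_{t+1}}\odot\pi),\qquad c_{t+1}=\Pi c_t+\log\big(T(e_{y_{t+1}}\odot\pi)\big)-\log\pi.$$

This is a linear RNN with state $(\log\rho_t,c_t)$.

**Necessity.** Suppose the set of $E$ admitting a realizable prior is not null. Then (C1) holds. Fix such an $E$, a realizable prior $p$, and a symbol $a'\ne a$.

The subspace $U=\{x:B_a^nx\in Y\}$ is closed under restriction to phases. It contains every reachable vector, by Lemma 3. It therefore contains $T^{kd}p=\sum_{|w|=kd}B_wp$ and the limit of this vector as $k\to\infty$. On each phase, that limit is a positive multiple of $\pi$. So $\pi\in U$.

Thus $x_E=B_a^n\pi$ equals $\exp(c)\odot B_a^np$ for some $c\in\mathcal C$. By (3), Lemma 3, and (4) at all lengths, we obtain two statements:

- $B_a^nB_{a'}x_E$ is proportional to $x_E$ on each phase;
- $(B_{a'a'a}x_E)\odot(B_{aaa}x_E)$ is proportional to $(B_{aa'a}x_E)\odot(B_{a'aa}x_E)$.

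Each says that certain $2\times2$ minors vanish. These minors are polynomials in $E$ and do not involve $p$. They vanish on a set that is not null, so they vanish for every column-stochastic $E$.

For a vector $f>0$, take $e_y=\epsilon f$ for $y\ne a$, and $e_a=\mathbf 1-(m-1)\epsilon f$. Divide $B_{a'}$ by $\epsilon$ and let $\epsilon\to0$. In terms of the row-stochastic matrix $R=\operatorname{diag}(\pi)^{-1}T\operatorname{diag}(\pi)$, the two statements become

$$R^nf\in\mathcal C,\qquad R(f\odot Rf)\propto Rf\odot R^2f\qquad\text{for all }f>0. \tag{8}$$

We claim that $\ker R^2=\ker R$. Otherwise there is a vector $g$ with $h=Rg\ne0$ and $Rh=0$. Apply (8) to $f=\mathbf 1+sg$ for small $s\neq0$. This gives

$$\mathbf 1+sh+s^2R(g\odot h)\propto\mathbf 1+sh.$$

The vectors $\mathbf 1$ and $h$ are independent, so two values of $s$ show that $R(g\odot h)=0$. The same argument applies with $g+h$ in place of $g$. Subtracting gives $R(h\odot h)=0$. Since $R$ is nonnegative and has no zero column, $h=0$, a contradiction.

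It follows that $R$ and $R^n$ have the same range, which lies in $\mathcal C$ by (8). So $\operatorname{rank}T\le r$, and each of the $r$ nonzero blocks of $T$ has rank one. The columns of a block are probability vectors, so they are equal. □

## E Error floors

A *cube* in $\Sigma^t$ is obtained by choosing $D+1$ positions, two symbols at each of them, and one symbol at every other position. A real function on $\Sigma^t$ has degree at most $D$ exactly when its alternating sum over every cube is zero. Indeed, monomials involving at most $D$ positions have zero cube sums. Conversely, expand the function in products of indicators of symbols other than $a$. The coefficient of a product involving more than $D$ positions is a signed sum of cube sums.

A nonzero function of degree at most $D$ is nonzero on at least a fraction $m^{-D}$ of $\Sigma^t$. This is clear for constant functions. Otherwise, some difference of two of its restrictions at one position is nonzero and has degree at most $D-1$, and induction on $D$ applies.

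We also use the Hilbert distance $d_H(x,x')=\operatorname{osc}(\log x-\log x')$, where $\operatorname{osc}$ is the largest entry minus the smallest. Nonnegative matrices without zero rows do not increase it. By Birkhoff's theorem [15], a positive matrix contracts it by a factor less than one and has an image of finite diameter. It bounds the KL divergence from above [1, Lemma 4].

**Proof of Theorem 3.** Let $\varphi(w)=\log(HB_w\omega)$, taken modulo $\mathbf 1$. Note that $\varphi(aw)=\varphi(w)$. Alternatives (A) and (B) are incompatible, so it suffices to derive one of them in each of two cases.

**Case 1: $\varphi$ has degree at most $D$ on every $\Sigma^t$.** Fix a nonempty word $v$. Choose $P\ge1$ so that the nonzero eigenvalues of $N=B_v^P$ generate a torsion-free group $\Gamma$. Fix any word $v'$ and two rows $\eta,\eta'$ of $HB_{v'}$. Regard

$$\psi_w(l)=\frac{\eta N^lB_w\omega}{\eta'N^lB_w\omega}$$

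as a nonzero element of the fraction field of $\mathcal R_\Gamma$. We show that no prime appears in its factorization.

The numerator and denominator lie in a fixed finite-dimensional subspace of $\mathcal R_\Gamma$. After multiplication by a fixed unit, they are ordinary polynomials of bounded degree. So at most $A$ primes appear in $\psi_w$, counted up to units, where $A$ does not depend on $w$.

For each $l$, the number $\log\psi_w(l)$ is a difference of two coordinates of $\varphi(wv^{Pl}v')$. The alternating product of $\psi_w$ over any cube therefore equals $1$. Hence, for each prime $f$, the multiplicity $w\mapsto\operatorname{ord}_f\psi_w$ has degree at most $D$ on $\Sigma^t$. A prime that appears for one word of length $t$ thus appears for at least a fraction $m^{-D}$ of them. By double counting, at most $Am^D$ primes appear at length $t$. These sets of primes increase with $t$, since $\psi_{aw}=\psi_w$. Only finitely many primes appear in total.

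The shift $l\mapsto l+1$ is an automorphism of $\mathcal R_\Gamma$ that sends $\psi_w$ to $\psi_{wv^P}$. It therefore permutes this finite set of primes. Any member $f=\sum_zQ_z(l)z^l$ satisfies

$$f(l+k)=cz_0^l\,f(l)$$

for some $k\ge1$ and some unit $cz_0^l$. Multiplication by $z_0$ permutes the bases of $f$, so $z_0$ has finite order and equals $1$. Then $z^kQ_z(l+k)=cQ_z(l)$ for every base $z$. This forces $z^k=c$ and makes $Q_z$ constant. Since $\Gamma$ is torsion-free, $f$ has a single base. So $f$ is a unit, a contradiction.

Thus $\psi_w(l)=cz^l$ for large $l$. Since $N$ is primitive, $\psi_w(l)$ converges to a positive limit that does not depend on $w$. It must therefore equal that limit for large $l$.

Let $V$ be the span of the vectors $B_w\omega$, and put $W=\Lambda^2V$. Let $W_0\subseteq W$ be the common kernel of the functionals $\eta\wedge\eta'$, over all words $v'$ and all pairs of rows of $HB_{v'}$. This subspace is invariant under every symbol and is cut out by finitely many of the functionals. The previous paragraph shows that each nonempty word $v$ acts nilpotently on $W/W_0$. By Levitzki's theorem, words of length $\binom n2$ act as zero there.

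Hence $\varphi(w)$ depends only on the last $\binom n2$ symbols of $w$, with short words padded on the left by $a$. It has degree at most $D$ in those symbols. This gives the exact network in (A). For any other positive prior $p$, Birkhoff's theorem shows that $d_H(HB_wp,HB_w\omega)$ decays exponentially in $|w|$, because every word of length $d$ has a positive matrix. The KL error decays with it.

If $T$ is invertible, each symbol acts both invertibly and nilpotently on $W/W_0$. Then $W=W_0$, and $\varphi$ is constant.

**Case 2: some cube sum of $\varphi$ is nonzero.** Let this cube $\mathcal Q$ lie in $\Sigma^s$, and let its sum have oscillation $\Delta>0$. Put $\epsilon=\Delta/2^{D+2}$. Choose $k\ge d$ such that $d_H(B_a^kx,\omega)\le\epsilon$ for all $x>0$, and set $t_0=k+s$.

Fix a prior, a time $t\ge t_0$, and a history $v$ of length $t-t_0$. The words $va^kw$ with $w\in\mathcal Q$ form a cube. On each of them, $\log q_t$ is within $\epsilon$ of $\varphi(w)$ in oscillation. The predictor's logits have alternating sum zero over this cube. If $d_H(q_t,\hat q_t)<\epsilon$ held on all its words, we would get $\Delta<2^{D+1}\cdot2\epsilon=\Delta$. So $d_H(q_t,\hat q_t)\ge\epsilon$ on at least one continuation of $v$. That continuation has conditional probability at least $(\min_{y,i}E_{yi})^{t_0}$.

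For $t\ge d$, the last $d$ factors of the filter form one of finitely many positive matrices. So $q_t$ lies in a compact subset of the open simplex that does not depend on the prior or on $t$. On this set, $d_H(q_t,\hat q_t)\ge\epsilon$ forces $\|q_t-\hat q_t\|_1\ge\epsilon'$ for a constant $\epsilon'>0$. Pinsker's inequality, averaged over the history $v$, gives (B) with

$$\delta=\tfrac12(\epsilon')^2\Big(\min_{y,i}E_{yi}\Big)^{t_0}. \qquad\square$$
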